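# A Sharp Fourth-Power Excitation Condition for Second-Order Systems with Bounded Regressors and Unknown Martingale Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*— The estimator of Tavan, Sabahi and Hoseinzadeh recovers the hidden state of a noise-free second-order system with a bounded regressor. It also recovers the parameters if a filtered matrix $M$ satisfies $\det M\notin\mathcal L_2$. Here both equations are driven by continuous martingale noises whose normalized intensities are bounded but unknown. The noises may be correlated and time-varying, and the regressor may depend on the noisy output. For bounded regressors, two finite-dimensional estimators are obtained. The first needs no excitation, and almost surely approaches the state estimate of an observer that knows the parameters. The second converges almost surely to the parameters if $\det M\notin\mathcal L_4$. A variant needs only $\det M\notin\mathcal L_2$ when the output equation is noise-free. The fourth power is exact over this class: for nondecreasing $G$, the condition $\int G(|\det M|)\,dt=\infty$ guarantees consistent estimation if and only if $G(s)=O(s^4)$ as $s\to0$.

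## I. INTRODUCTION

Dynamic regressor extension and mixing replaces *persistency of excitation* (PE) by non-square-integrability of a determinant [1]. In [2, Proposition 2] this condition was obtained for second-order systems through a matrix filtered transformation. Later work studied the choice of filters [3], and showed that excitation on one finite interval suffices for exact data [4, 5]. With persistent perturbations, recent results give input-to-state stability under PE [6], or convergence to an adjustable residual set when enough regressor entries are independent of the perturbation [7].

Exact convergence under noise and feedback is the subject of stochastic regression. Least squares is strongly consistent if the errors are martingale differences and the Gram matrix satisfies $\lambda_{\min}\to\infty$ and $\ln\lambda_{\max}=o(\lambda_{\min})$ [8]. Extended least squares admits a constant moving-average noise model under a positive-real condition [9]. Online debiasing [10] and adaptive estimating equations [11] again assume martingale-difference errors. These results do not cover the system of [2] with unknown noise statistics. Its hidden state makes the regression error colored, with a time-varying law, and correlated with the regressor.

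The main contribution of this paper is the exact integral condition on $\det M$ for that problem. For bounded regressors and continuous martingale noises of bounded normalized intensity, $\det M\notin\mathcal L_4$ gives almost sure parameter convergence, however slowly the integral diverges. An example with one parameter shows that no estimator succeeds under a weaker monotone integral condition. State convergence is obtained separately, relative to the known-parameter observer, without excitation. We know of no earlier result of either kind in this setting.

Several ingredients are borrowed. Integration against a test function is the modulating function method [12], used here as an instrumental variable method [13]. Generating a causal instrument from its accumulated correlation with the regressor follows [10], and the passive loop that does so resembles the error system of [14]. Gating data by their uncertainty comes from selective sampling [15]. The example uses the principle that feedback can confound a plant with its noise model [16].

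## II. PROBLEM STATEMENT AND PRELIMINARY

The plant is the Itô system

$$dy=\big(f(y,t)x+g_0(y,t)\big)dt+dn_0,\tag{1}$$

$$dx=\big(g_1(y,t)+\varphi^\top(y,t)\theta\big)dt+dn_1.\tag{2}$$

Only $y\in\mathbb R$ is measured, while $x\in\mathbb R$ and the constant $\theta\in\mathbb R^q$ are to be estimated. The mappings $f,g_0,g_1,\varphi$ are known and continuous, and $f$ never vanishes. The noises $n_0,n_1$ are continuous local martingales, starting at zero, in a filtration to which $(x,y)$ is adapted. The system of [2] is the case $n_0=n_1=0$.

Introduce the filters, with zero initial values,

$$dY=f^{-1}\big(dy-(fp+g_0)dt\big),\qquad dp=g_1dt+dY,\qquad \dot\mu=-\mu+\varphi.\tag{3}$$

The filtered transformation $x=p+\mu^\top\theta+z$ gives

$$dY=(\mu^\top\theta+z)dt+f^{-1}dn_0,\qquad dz=-z\,dt+dn_1-f^{-1}dn_0.\tag{4}$$

Thus $x^\circ=p+\mu^\top\theta$ is the estimate of a stable observer that knows $\theta$, and $z=x-x^\circ$ is its error.

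Excitation will be measured through the following matrices, which the estimators never compute.

*Definition 1:* Along a trajectory, $M(t)\in\mathbb R^{q\times l}$ is a *stable extension* if

$$M^\top=Z+b_0\mu^\top,\qquad \dot Z=FZ+b_1\mu^\top,\tag{5}$$

where $b_0(t),b_1(t)\in\mathbb R^l$ are bounded and $F(t)$ is uniformly exponentially stable. Its excitation level is $\sigma(t)=\min_{|v|=1}|M^\top(t)v|$.

The matrix of [2] obeys

$$\dot M^\top=FM^\top+\iota\varphi^\top,\qquad F=-|f|k'(y)(I_q+B),\tag{6}$$

with $\iota=\mathrm{col}(1,\dots,1)$ and $B=B^\top>0$. Suppose that $|f|k'$ lies between two positive constants, as the stability argument in [2] requires. Then (6) is a stable extension with $b_0=\iota$ and $b_1=(F+I_q)\iota$. If $\varphi$ is bounded, every stable extension is bounded, and a square one satisfies

$$|\det M|\le C\sigma.\tag{7}$$

Throughout, $\|\cdot\|$ is the Frobenius norm and $[a](t)=t^{-1}\int_0^ta\,ds$ is the time average. Outside Section IV, constants $C$ are finite and independent of time, but may depend on the sample path. For $u\ge0$ put

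$$\epsilon(u)=\sqrt{\frac{\ln\ln(16+u)}{1+u}},\qquad \ell(u)=(1+u)\epsilon(u).$$

The function $\epsilon$ decreases, $\ell$ increases, and $\ell(Ku)\le CK^{3/5}\ell(u)$ for $K\ge1$. A continuous local martingale $H$ with $H(0)=0$ is a Brownian motion run at the clock $\langle H\rangle$. The law of the iterated logarithm therefore gives, almost surely [17, Chs. II and V],

$$|H(t)|\le C\,\ell(\langle H\rangle_t)\quad\text{for all }t\ge0.\tag{8}$$

## III. ESTIMATOR DESIGN

Both estimators rest on one identity, applied with different instruments. The only restriction on the noises is the following.

*Assumption 1:* Almost surely, the solution of (1), (2) exists on $\mathbb R_+$, and there is a finite $C_0$ such that $d\langle n_0\rangle\le C_0f^2dt$ and $d\langle n_1\rangle\le C_0dt$.

The bound $C_0$ is unknown and may be random. The noises may be mutually correlated, and their intensities may depend on the whole past.

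*Lemma 1:* Let Assumption 1 hold, and let $w(t)\in\mathbb R^q$ be adapted and continuously differentiable, with $w(0)=0$. Define

$$\dot N=w\varphi^\top,\qquad d\zeta=(w-\dot w)dY,\qquad N(0)=0,\quad\zeta(0)=0.\tag{9}$$

Then

$$\zeta=N\theta-w(\mu^\top\theta+z)+H,\qquad H(t)=\int_0^tw\,dn_1-\int_0^t\dot wf^{-1}dn_0.\tag{10}$$

Moreover, $[\,|z|\,](t)$ is almost surely bounded for $t\ge1$.

*Proof:* Put $\bar z=\mu^\top\theta+z$. By (3) and (4),

$$d(w\bar z)=(\dot w-w)\bar z\,dt+w\varphi^\top\theta\,dt+w(dn_1-f^{-1}dn_0).$$

Adding $d\zeta=(w-\dot w)(\bar z\,dt+f^{-1}dn_0)$ gives (10).

Next let $S(t)=\int_0^tz^2ds$. The martingale part of $z^2$ has quadratic variation at most $CS$. Itô's formula and (8) give $2S\le z(0)^2+Ct+C\ell(S)$. Since $\ell(u)=o(u)$, we get $S\le C(1+t)$. The Cauchy–Schwarz inequality finishes the proof. ∎

The colored signal $z$ survives in (10) only as a boundary term, which time averaging will control. The price is that the output noise is multiplied by $\dot w$.

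### A. State Estimation via a Gated Instrument

Define

$$\chi=|Q\mu|^4,\qquad \dot\xi=-\xi+\chi\varphi,\qquad \dot Q=-Q\xi\xi^\top Q,\qquad w=\chi\xi,\tag{11}$$

with $\xi(0)=0$ and $Q(0)=I_q$. With $N$ and $\zeta$ from (9), the estimates are

$$\vartheta=(I_q+[N])^{-1}[\zeta],\qquad \hat x=p+\mu^\top\vartheta.\tag{12}$$

*Proposition 1:* Under Assumption 1, the estimator (11), (12) is defined for all $t>0$. Almost surely on the event that $\varphi(y(t),t)$ is bounded, $\vartheta$ is bounded and $\hat x-x^\circ\to0$. In particular, $\hat x-x\to0$ on this event when $n_0=n_1=0$.

*Proof 1:* We have $Q^{-1}=I_q+\int_0^t\xi\xi^\top ds$. Hence $0<Q\le I_q$ and $\chi\le|\mu|^4$, so (11) has no finite escape time. Also, $Q$ decreases to a limit. Since $w\varphi^\top=\xi(\dot\xi+\xi)^\top$, every $u\in\mathbb R^q$ satisfies

$$u^\top(I_q+N)u=u^\top Q^{-1}u+\tfrac12(\xi^\top u)^2.\tag{13}$$

Thus the inverse in (12) exists.

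Let $\varphi$ be bounded, and put $m=Q\mu$ and $v=Q\xi$. Then $\mu,m,\chi,\xi,v$ and their derivatives are bounded. From $\dot Q=-vv^\top$ we get $\int_0^\infty|v|^2dt\le q$. Differentiating $m$ and $v$ gives

$$\chi(\dot m+m)=\dot v+v+\dot Q(\chi\mu-\xi).$$

Multiply on the left by $a^\top$, where $a=|m|^6m$. Since $|a|+|\dot a|\le C|m|^6$,

$$|m|^{12}+\frac{d}{dt}\Big(\frac{|m|^{12}}{12}-a^\top v\Big)\le C|m|^6|v|+C|v|^2\le\frac12|m|^{12}+C|v|^2.$$

Integration gives $m\in\mathcal L_{12}$, and Barbalat's lemma gives $m\to0$.

Because $\chi+|\dot\chi|\le C|m|^3$, both $\chi$ and $\dot\chi$ belong to $\mathcal L_4$. By (11), so do $\xi$ and $\dot\xi$. Hence $w,\dot w\in\mathcal L_2$, and $H$ is bounded by (8).

For $\tilde\vartheta=\vartheta-\theta$, Lemma 1 now gives

$$(I_q+[N])\tilde\vartheta=b,\qquad b=-\theta+\big[H-w(\mu^\top\theta+z)\big],$$

where $b$ is bounded. Averaging (13) yields $\tilde\vartheta^\top[Q^{-1}]\tilde\vartheta\le\tilde\vartheta^\top b$. The matrix $[Q^{-1}](t)$ dominates both $I_q$ and $\frac12Q^{-1}(t/2)$. Therefore $|\tilde\vartheta|\le|b|$, and

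$$(\mu^\top\tilde\vartheta)^2\le2|b|^2\,\mu^\top Q(t/2)\mu\le C\big(|m(t)|+\|Q(t/2)-Q(t)\|\big)\to0.$$

Finally, $\hat x-x^\circ=\mu^\top\tilde\vartheta$, and without noise $x-x^\circ=z(0)e^{-t}$. ∎

### B. Parameter Estimation via a Dynamic Matrix

Take a second copy of (9), and set

$$\rho=\frac{1+\operatorname{tr}N}{q},\qquad V=\rho I_q-N,\qquad U=\frac{V}{\|V\|}.\tag{14}$$

Then $\operatorname{tr}V=1$, so $\|V\|\ge q^{-1/2}$. For $r\in\{2,4\}$, the instrument and the estimate are

$$\dot\eta=-\eta+U\varphi,\quad\eta(0)=0,\qquad w=\frac{|\eta|^{r-2}\eta}{\|V\|},\qquad \hat\theta=\frac{[\zeta]}{[\rho]}.\tag{15}$$

The derivative $\dot w$ needed in (9) is an explicit function of $\eta$, $N$ and $\varphi$. The main result follows.

*Proposition 2:* Let Assumption 1 hold, and take $r=4$. If $n_0=0$, the choice $r=2$ is also allowed. The estimator (9), (14), (15) is defined for all $t>0$. Almost surely, for every stable extension $M$ there is a finite $C$ such that

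$$|\hat\theta(t)-\theta|\le C\,\bar\varphi(t)^{14}\sqrt{\frac{\ln\ln(16+\Lambda(t))}{1+\Lambda(t)}},\qquad t\ge1,\tag{16}$$

where

$$\Lambda(t)=\int_0^{t/2}\sigma^r\,ds,\qquad\bar\varphi(t)=1+\sup_{s\le t}|\varphi(y(s),s)|.$$

Consequently, almost surely on the event that $\varphi$ is bounded, $\hat\theta$ is bounded, and $\hat\theta\to\theta$ if $\sigma\notin\mathcal L_r$ for some stable extension. For a square extension, $\det M\notin\mathcal L_r$ suffices.

*Proof 2:* The equations for $(\eta,N)$ are locally Lipschitz. On a finite interval $|\eta|$ is at most the supremum of $|\varphi|$, so $w$ and $\dot N$ are bounded there. The solution is therefore global.

*Step 1: an energy identity.* Since $\operatorname{tr}V=1$,

$$\frac12\frac{d}{dt}\|V\|^2=\dot\rho-w^\top V\varphi=\dot\rho-|\eta|^{r-2}\eta^\top(\dot\eta+\eta).$$

Using $\rho(0)=\|V(0)\|^2=1/q$, we obtain

$$\rho=\frac1{2q}+\frac12\|V\|^2+\frac1r|\eta|^r+\int_0^t|\eta|^rds.\tag{17}$$

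In particular $\rho\ge1/q$, so $\hat\theta$ is well defined, and $\|V\|\le\sqrt{2\rho}$.

*Step 2: the error in terms of $\rho$.* Fix $t\ge1$ and write $\Phi=\bar\varphi(t)$. The matrix $-\dot V$ is the traceless part of $w\varphi^\top$. Hence, on $[0,t]$,

$$|\mu|,|\eta|\le\Phi,\qquad|\dot\eta|\le2\Phi,\qquad|w|\le C|\eta|^{r-1},\qquad\|\dot V\|\le\Phi|w|.\tag{18}$$

If $r=4$, it follows that

$$|w|+|\dot w|\le C\big(|\eta|^3+\Phi|\eta|^2+\Phi|\eta|^6\big)\le C\Phi^5|\eta|^2.$$

If $r=2$, then $|w|\le C|\eta|$, and $\dot w$ does not enter $H$ because $n_0=0$. In both cases, Assumption 1 and (17) give, for each component of $H$ and each $s\le t$,

$$\langle H_i\rangle_s\le C\Phi^{10}\int_0^s|\eta|^r\,d\tau\le C\Phi^{10}\rho(s).$$

By (8), $|H(s)|\le C\Phi^6\ell(\rho(s))$. Substituting $N=\rho I_q-V$ into (10) gives

$$\zeta-\rho\theta=-V\theta-w(\mu^\top\theta+z)+H.$$

Therefore, on $[0,t]$,

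$$|\zeta-\rho\theta|\le C\Phi^6\big(\ell(\rho)+|z|\big).\tag{19}$$

Let $R=[\rho](t)$. The monotonicity of $\ell$ and $\epsilon$ gives $\ell(u)\le\ell(R)\big(1+\frac{1+u}{1+R}\big)$ for all $u\ge0$. Hence $[\ell(\rho)](t)\le2\ell(R)$. Averaging (19), and using Lemma 1 and $R\ge1/q$, we find

$$|\hat\theta(t)-\theta|\le C\Phi^6\epsilon(R).\tag{20}$$

*Step 3: $\rho$ dominates the excitation.* This step is deterministic, so the exceptional null set does not depend on $M$. By (18), on $[0,t]$,

$$\|\dot U\|\le\|\dot V\|/\|V\|\le C\Phi^3|\eta|.$$

By (5), $\|Z\|\le C\Phi$ there. Moreover,

$$\frac{d}{dt}(U\mu-\eta)=-(U\mu-\eta)+\dot U\mu,$$

$$\frac{d}{dt}(ZU^\top)=F\,ZU^\top+b_1(U\mu)^\top+Z\dot U^\top.$$

Both systems are exponentially stable. Write $\|\cdot\|_r$ for the norm of $\mathcal L_r[0,t/2]$. Young's convolution inequality gives

$$\|U\mu\|_r\le C\Phi^4\|\eta\|_r,\qquad\|ZU^\top\|_r\le C\big(1+\Phi^4\|\eta\|_r\big).$$

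Since $\|U\|=1$, we have $\sigma\le\|M^\top U^\top\|\le\|ZU^\top\|+C|U\mu|$. Also, (17) implies $R\ge\frac12\|\eta\|_r^r$. Thus

$$1+\Lambda(t)\le C\Phi^{16}(1+R).\tag{21}$$

If $R\ge\Lambda(t)$, then $\epsilon(R)\le\epsilon(\Lambda(t))$. Otherwise (21) gives $\epsilon(R)\le C\Phi^8\epsilon(\Lambda(t))$. Together with (20), this proves (16). The remaining claims follow from (16) and (7). ∎

*Remark 1:* For a scalar instrument $|\eta|^{r-2}\eta$, the useful term in (17) is $\int|\eta|^r$. For bounded $\varphi$, the variance due to the output noise is bounded by a multiple of $\int|\eta|^{2r-4}$. The two exponents agree at $r=4$, which motivates the cubic instrument.

*Remark 2:* The power 14 has not been optimized. It shows that slowly growing regressors are also covered. For instance, $\hat\theta\to\theta$ if $\bar\varphi$ grows at most like a power of $\ln t$ and $\Lambda(t)\ge t^a$ for some $a>0$ and all large $t$.

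### C. Discussion

With $n_0=n_1=0$ and $r=2$, Propositions 1 and 2 recover the asymptotic state and parameter convergence of [2, Proposition 2], with no assumption on $\dot f$. That paper also asks how to tune $M$ so that its determinant condition holds. No tuning is needed here, because one estimator satisfies (16) for all stable extensions at once.

*Remark 3:* The condition $\sigma\notin\mathcal L_4$ can hold when the condition of [2] fails. Take $\varphi=(1+t)^{-1/4}\mathrm{col}(1,\sin t,\cos t)$. Every stable filter (6) then has $\det M=O(t^{-3/4})$, which is square integrable. On the other hand,

$$(1+t)^{1/4}\mu=\mathrm{col}\Big(1,\frac{\sin t-\cos t}2,\frac{\sin t+\cos t}2\Big)+o(1).$$

The periodic vector on the right spans $\mathbb R^3$ over each period. The extension with $F=-I_3$, $b_0=0$ and $b_1=(1+t)^{1/4}\mu$ therefore has $\sigma$ of order $t^{-1/4}$. Hence $\hat\theta\to\theta$, even with both noises present.

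*Remark 4:* Square integrability of the state error and exponential convergence, which [2] states for exact data, are not claimed here. For exact data, the designs in [4, 5] need less excitation. Like the Kalman–Bucy filter, the present estimators are driven by the output increments $dy$.

## IV. SHARPNESS EXAMPLE

Let $A(t)$ be deterministic and continuously differentiable, with

$$0<A\le\tfrac12,\qquad-A\le\dot A\le0,\tag{22}$$

and put $J(t)=\int_0^tA^4ds$ and $h(y,t)=A^{-1}\tanh(y/A)$. In (1), (2) take $q=1$ and

$$f=1,\qquad g_0=-h-2y,\qquad g_1=-h-y,\qquad\varphi=-\tanh(y/A).\tag{23}$$

For $\theta\in[0,1]$, let $\Pi=1+\theta A$ and

$$dn_0=dW_0,\qquad dn_1=\kappa\,dW_1,\qquad\kappa^2=\Pi^2+\dot\Pi.\tag{24}$$

Here $W_0,W_1$ are independent Wiener processes. Let $y(0)=0$, and let $x(0)$ be an independent centered Gaussian variable of variance $\Pi(0)$.

The coefficients are Lipschitz in the state on finite time intervals, $|\varphi|\le1$, and $1\le\kappa\le3/2$. Thus Assumption 1 holds. Denote the law of the whole output path by $P_\theta$. Let $\dot M=-cM+\varphi$, with any constant $c>0$ and any deterministic initial value. This is (6) with a linear $k$.

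*Proposition 3:* For the system (23), (24), the following statements hold.

(i) Let $G:\mathbb R_+\to\mathbb R_+$ be nondecreasing, with $\limsup_{s\downarrow0}G(s)/s^4=\infty$. Then $A$ can be chosen so that $P_0$ and $P_1$ are equivalent and $\int_0^\infty G(|M|)dt=\infty$ almost surely under both. Hence no estimator based on the output converges to the true parameter in both cases, even in probability.

(ii) Let $A=\frac12(1+t)^{-a}$ with $0<a\le\frac14$, and let $\Lambda(t)=\int_0^{t/2}M^4ds$. For all large $t$ and every estimate $\check\theta$ based on the output up to time $t$, there is $\theta\in[0,1]$ with

$$P_\theta\Big(|\check\theta-\theta|\ge\frac1{180\,c\sqrt{\Lambda(t)}}\Big)\ge\frac13.$$

*Proof 3:* In this proof all constants are deterministic.

*Step 1: the output law.* Subtracting the terms that depend on $y$ reduces (1), (2) to the linear problem

$$x'=x(0)+n_1,\qquad dy'=x'dt+dW_0.$$

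The paths $y$ and $y'$ determine each other causally, through a Lipschitz Volterra equation. By (24), $\Pi$ solves the Riccati equation $\dot\Pi=\kappa^2-\Pi^2$. The Kalman–Bucy theorem [18, Ch. 10] then shows that the conditional mean $x^*$ of $x$ satisfies

$$dy=(x^*-h-2y)dt+d\nu,\qquad dx^*=\Pi(d\nu-h\,dt)-y\,dt,$$

where $\nu$ is a Wiener process in the output filtration. With $u=x^*-\Pi y$, these equations become

$$dy=(-h-y+D_\theta)dt+d\nu,\qquad D_\theta=u+\theta Ay,\tag{25}$$

$$\dot u=-\Pi u-(\theta^2A^2+\theta\dot A)y,\qquad u(0)=0.$$

Thus $D_\theta$ is a causal functional of $y$, and $D_0=0$. By (22), $|\theta^2A^2+\theta\dot A|\le\theta A$, so

$$|u(t)|\le\theta\int_0^te^{-(t-s)}A|y|\,ds.$$

Young's inequality and the monotonicity of $A$ give, for every continuous path and on every interval $[0,t]$,

$$\|D_\theta\|_2\le2\theta\|Ay\|_2,\qquad\|A^{1/2}D_\theta\|_4\le\|A^{1/2}y\|_4.\tag{26}$$

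*Step 2: a moment bound.* Since $8\tanh2>7$, treating $|y|\ge2A$ and $|y|<2A$ separately gives $4y^3h\ge7y^2-28A^2$. By Itô's formula and $\dot A\le0$, the drift of $A^2y^4$ under $P_\theta$ is at most

$$-A^2y^2+28A^4+4A^2y^3(D_\theta-y).$$

The last term has a nonpositive integral over every $[0,t]$, by Hölder's inequality and (26). Localization and monotone convergence give

$$E_\theta\int_0^tA^2y^2ds\le28J(t),\qquad\theta\in[0,1].\tag{27}$$

The drifts in (25) are locally bounded along every continuous path. By Girsanov's theorem [18, Ch. 7], $P_\theta$ and $P_0$ are therefore equivalent on $[0,t]$. The logarithm of $dP_\theta/dP_0$ on that interval is

$$\int_0^tD_\theta\,d\nu\mp\frac12\int_0^tD_\theta^2\,ds,\tag{28}$$

with the minus sign under $P_0$ and the plus sign under $P_\theta$. In each case $\nu$ is the corresponding innovation.

*Step 3: the size of $M$.* Under $P_0$, (25) gives $\varphi\,dt=A(dy+y\,dt-d\nu)$. Define the Gaussian process

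$$dX=-cX\,dt-A\,d\nu,\qquad X(0)=0.$$

Then

$$\frac d{dt}(M-X-Ay)=-c(M-X-Ay)+\big((1-c)A-\dot A\big)y.$$

Young's inequality and (27) imply

$$E_0\int_0^t(M-X)^2ds\le C(1+J(t)).\tag{29}$$

*Step 4: proof of (i).* Replacing $G$ by $\min\{G(s),s^2\}$ preserves the hypotheses, so assume $G(s)\le s^2$. Choose positive numbers with $s_1\le1/2$, $s_{j+1}\le s_j/10$ and $G(s_j)\ge2^js_j^4$.

Let $A=s_j$ on a plateau of length $T_j=\lceil2^{-j}s_j^{-4}\rceil$. Join consecutive plateaus in accordance with (22), keeping $\dot A=-A$ except for one time unit at each end of a transition. Then

$$J(\infty)\le\sum_j\big(2^{-j}+4s_j^4\big)<\infty,\qquad T_jG(s_j)\ge1.$$

By (26) and (27), $D_1\in\mathcal L_2$ almost surely under both $P_0$ and $P_1$. So (28), with $\theta=1$, has a finite limit under both laws. The two laws are therefore equivalent on $\mathbb R_+$.

Work under $P_0$, and divide the plateaus into unit intervals. Let $[\tau,\tau+1]$ be one of them, in plateau $j$. Given the past at time $\tau$, each $X(t)$ with $t\in[\tau+\frac12,\tau+1]$ is Gaussian with variance at least $s_j^2(1-e^{-c})/(2c)$. Whatever its mean, $|X(t)|\ge2s_j$ has conditional probability at least some $\pi_0>0$ that depends only on $c$.

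To this interval attach the variable

$$G(s_j)\cdot\operatorname{meas}\{t\in[\tau,\tau+1]:|X(t)|\ge2s_j\}.$$

These variables lie in $[0,1]$. Their conditional means are at least $\pi_0G(s_j)/2$, and so have an infinite sum. Lévy's conditional Borel–Cantelli lemma shows that the variables themselves have an infinite sum almost surely. Hence $\int_0^\infty G(|X|/2)dt=\infty$.

Now $G(|X|/2)\le G(|M|)+(M-X)^2$, and $M-X\in\mathcal L_2$ by (29). Thus $\int_0^\infty G(|M|)dt=\infty$ almost surely under $P_0$, and by equivalence under $P_1$. Finally, an estimate that tends to $0$ in $P_0$-probability also tends to $0$ in $P_1$-probability.

*Step 5: proof of (ii).* Here $A\to0$ and $J\to\infty$. Under $P_0$ we have $E_0X^2\sim A^2/(2c)$ and, for $s\le t$,

$$\operatorname{Cov}\big(X(s)^2,X(t)^2\big)=2e^{-2c(t-s)}\big(E_0X(s)^2\big)^2.$$

So $\int_0^tA^2X^2ds$ has mean asymptotic to $J/(2c)$ and variance $O(J)$. By (29) and $A\to0$, we also have $E_0\int_0^tA^2(M-X)^2ds=o(J)$. Hence

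$$J(t)^{-1}\int_0^tA^2M^2ds\to\frac1{2c}\quad\text{in }P_0\text{-probability}.$$

Apply the Cauchy–Schwarz inequality on $[0,t/2]$, and use $J(t/2)\ge J(t)/2$. It follows that the event $\mathcal E=\{\Lambda(t)\ge J(t)/(9c^2)\}$ has $P_0$-probability tending to one.

Let $\theta_t=1/(30\sqrt{J(t)})$, which is at most $1$ for large $t$. By (26)–(28), the Kullback–Leibler divergence of $P_0$ from $P_{\theta_t}$ on $[0,t]$ is at most $56\,\theta_t^2J(t)$. By Pinsker's inequality, their total variation distance on that interval is below $1/5$. For $\mathcal B=\{\check\theta\ge\theta_t/2\}$ and large $t$,

$$P_0(\mathcal B\cap\mathcal E)+P_{\theta_t}(\mathcal B^c\cap\mathcal E)\ge P_0(\mathcal E)-\tfrac15\ge\tfrac23.$$

One of the two terms is at least $1/3$. On the corresponding event, the error is at least $\theta_t/2\ge1/(180c\sqrt{\Lambda(t)})$. ∎

*Corollary 1:* Let $G:\mathbb R_+\to\mathbb R_+$ be nondecreasing. The following are equivalent.

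(a) For every system (1), (2), some estimator that uses no noise statistics has this property: for all $\theta$, all initial states and all noises satisfying Assumption 1, it converges to $\theta$ almost surely on the event that $\varphi$ is bounded and $\int_0^\infty G(|\det M|)dt=\infty$ for some square stable extension.

(b) $G(s)=O(s^4)$ as $s\to0$.

*Proof:* Under (b), $G(s)\le Cs^4$ on bounded intervals. The event in (a) then implies $\det M\notin\mathcal L_4$, and Proposition 2 applies. If (b) fails, Proposition 3(i) contradicts (a). ∎

*Remark 5:* Taking $G(s)=s^2$ shows that, once both noises are present and their statistics are unknown, no estimator works under the condition of [2] alone. Part (ii) shows that the rate in (16), for bounded regressors and $r=4$, is minimax optimal apart from the iterated logarithm. Both statements concern the whole class. The slopes of the mappings (23) grow with time, and the threshold for uniformly smooth subclasses is not determined here.

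## V. CONCLUSION

The asymptotic convergence results of [2] have been extended to continuous martingale noise of unknown, bounded normalized intensity in both equations. For bounded regressors, the state estimate approaches that of the known-parameter observer without excitation, and the parameter estimate converges almost surely when $\det M\notin\mathcal L_4$. The original exponent 2 suffices if the output equation is noise-free. Over the full class, no estimator can relax the fourth-power condition to a weaker monotone integral condition on $\det M$.
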